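# The Limits of Noise Reuse: Tight Bounds for Additive Mechanisms on Bounded-Differential Streams with Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local differential privacy (LDP) allows an untrusted aggregator to collect a stream of updates from each user. When consecutive values differ by at most a fraction $C$ of their range, the correlated Gaussian mechanism (CGM) of Bao, Yang, Xiao and Ding multiplies the mean squared error by about $4C$. It reuses only the previous noise value, and its authors argue that storing more does not help. They leave the extension to pure $\epsilon$-LDP open.

This paper determines how far that extension can go with data-independent additive noise, for scalar streams of length $l\ge 1/C\ge4$ and a total budget $\epsilon\le lC$. In units of $(l/\epsilon)^2$, the optimal error has order $C^{4/3}$ if only the previous noise value is reused. For linear noise generators with a fixed number $k$ of registers, it has order $C^{6k/(3k+1)}$ with Laplace fresh noise and $C^{8k/(4k+1)}$ with arbitrary fresh noise. Over all additive noise, it has order $C^2\ln^2(1/C)$. Each rate comes with an explicit online mechanism and a matching lower bound. Thus every additional register improves the exponent, and Laplace noise is polynomially suboptimal for every fixed number of registers.

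## 1 INTRODUCTION

In local differential privacy (LDP), each user randomizes her data before reporting it. For a stream, the simplest approach is to add independent noise at every timestamp, which ignores the fact that many streams change slowly. Bao et al. [5] model slow change by a public *differential bound* $C$ on consecutive values. Their correlated Gaussian mechanism (CGM) forms each noise value from a multiple of the previous one and a fresh Gaussian. Under $(\epsilon,\delta)$-LDP, its long-run error is $4C-4C^2$ times that of independent noise.

They also define a general form that reuses all earlier noise values, and argue that it is no more accurate [5, Appendix A.1]. They close by proposing to carry the idea over to pure $\epsilon$-LDP. Replacing the Gaussians by Laplace variables does this, and again gives a factor of order $C$. We ask whether that factor is the limit of noise reuse, and whether one stored value is still enough.

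Both answers are negative. Table 1 gives the optimal error for four classes of noise, defined in Section 3.

**Table 1: Optimal error under $\epsilon$-LDP, in units of $(l/\epsilon)^2$, for scalar streams with $l\ge1/C\ge4$ and $\epsilon\le lC$.**

| Data-independent additive noise | Optimal error | Theorem |
|---|---|---|
| Linear reuse of the last $h\le C^{-0.9}$ noise values | $\Theta(C^{4/3}h^{-2/3})$ | 5.2 |
| $k$ linear registers, Laplace fresh noise | $\Theta_k(C^{6k/(3k+1)})$ | 5.3 |
| $k$ linear registers, arbitrary fresh noise | $\Theta_k(C^{8k/(4k+1)})$ | 5.3 |
| Unrestricted | $\Theta(C^2\ln^2(1/C))$ | 5.1 |

Even with one stored number, the exponent of $C$ can be raised three times. Periodic restarts raise it from $1$ to $4/3$. Storing a value other than the last injected noise raises it to $3/2$. Gaussian noise with rare Laplace jumps raises it to $8/5$, and no linear generator with one register does better. The lower bounds allow the coefficients and noise scales to vary arbitrarily over time.

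Section 2 gives background, and Section 3 defines the problem. Section 4 constructs the mechanisms. Section 5 states the main theorems and proves the lower bounds. Section 6 derives a consequence for continual counting. Section 7 discusses earlier work, and Section 8 concludes.

## 2 PRELIMINARIES

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The Laplace distribution $\mathrm{Lap}(\beta)$ has density proportional to $e^{-|x|/\beta}$ and variance $2\beta^2$.

### 2.1 Local Differential Privacy

A mechanism $\mathcal M$ satisfies *$\epsilon$-LDP* if, for all valid inputs $x,x'$ and measurable sets $O$,

$$\Pr[\mathcal M(x)\in O]\le e^{\epsilon}\Pr[\mathcal M(x')\in O].\tag{1}$$

### 2.2 The Cost of a Shift

For a random vector $Z$ and a vector $u$, the *cost* $L_Z(u)$ is the least $L\in[0,\infty]$ such that $\Pr[Z\pm u\in O]\le e^L\Pr[Z\in O]$ for both signs and all $O$. We use three standard facts:

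- $L_Z(u+v)\le L_Z(u)+L_Z(v)$.
- $L_{AZ+Z'}(Au)\le L_Z(u)$ if $A$ is linear and $Z'$ is independent of $Z$.
- $L_{\mathrm{Lap}(\beta)}(a)=|a|/\beta$.

**Lemma 2.1.**

*(a) If $Y$ has independent coordinates, then $\sum_jL_{Y_j}(a_j)\le2L_Y(a)$.*

*(b) If a scalar $Y$ has variance at most $s^2>0$, then $L_Y(a)\ge\frac15\min\{1,|a|/s\}$.*

*(c) If $Y$ is a finite sum of independent Laplace variables of scale at most $\beta$, then $L_Y(a)\ge|a|/\beta$.*

*Proof.* (a) Testing on product sets shows that, for either sign, the one-sided costs of the coordinates sum to at most $L_Y(a)$. Add the two inequalities.

(b) Assume $\mathbb EY=0$ and $a>0$, and let $r=\lceil4s/a\rceil$. By Chebyshev's inequality, $\Pr[Y<2s]\ge3/4$ and $\Pr[Y+ra<2s]\le1/4$. Hence $rL_Y(a)\ge\ln3>1$, while $r\le5\max\{1,s/a\}$.

(c) We have $e^{\lambda a}\mathbb Ee^{\lambda Y}\le e^{L_Y(a)}\mathbb Ee^{\lambda Y}$, and the expectation is finite for $|\lambda|<1/\beta$. □

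## 3 PROBLEM SETTING

### 3.1 Problem Definition

As in [5], a valid stream $x\in\mathbb R^l$ satisfies $|x_t|\le1/2$ and $|x_t-x_{t-1}|\le C$. The differences of valid streams form the set

$$K=\{u\in\mathbb R^l:\ |u_t|\le1,\ |u_t-u_{t-1}|\le2C\}.$$

An *additive mechanism* reports $x_t+\gamma_t$ at time $t$, where the law of $\gamma$ does not depend on $x$. It satisfies $\epsilon$-LDP exactly when $L_\gamma(u)\le\epsilon$ for all $u\in K$. The budget covers the whole stream and need not be spent evenly. Throughout, we assume

$$C\le1/4,\qquad l\ge1/C,\qquad \sigma:=l/\epsilon\ge1/C.\tag{2}$$

This includes the main taxi experiment of [5], where $l=48$, $C=0.05$ and $\epsilon\le2$.

**Definition 3.1.** Let $\eta_1,\dots,\eta_l$ be independent and centered, with finite variances and otherwise arbitrary laws. We call them the *fresh noise*.

- The noise $\gamma$ has *reuse depth $h$* if the $\eta_t$ are scalars and $\gamma_t=\eta_t+\sum_{j=1}^{h}\alpha_{tj}\gamma_{t-j}$ for some constants $\alpha_{tj}$, where $\gamma_t=0$ for $t\le0$.
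- It has *$k$ registers* if there are states $s_t\in\mathbb R^k$, with $s_0=0$, such that $(s_t,\gamma_t)$ is a linear function of $(s_{t-1},\eta_t)$. The function may depend on $t$, and $\eta_t$ may have any finite dimension.
- Such noise is *Laplace-driven* if all coordinates of all $\eta_t$ are independent Laplace variables.

CGM has reuse depth 1. Its general form [5, Eq. (10)] has unbounded depth.

**Problem Definition.** *Within a given class of noise, minimize $\mathrm{Err}(\gamma)=\frac1l\sum_t\mathbb E\gamma_t^2$ subject to $\epsilon$-LDP.*

**Discussion.** Additivity is a real restriction in LDP. For long streams and $\epsilon\le1$, a user who knows her whole stream can apply the randomizer of Duchi et al. [9] to CGM's vector of surrogate values and obtain error $O(Cl/\epsilon^2)$. Our lower bounds do not cover such mechanisms.

What additive noise provides is protection outside the valid domain: it satisfies (1) for all $x,x'\in\mathbb R^l$ with $x-x'\in K$. Streams that exceed their bounds by a factor $\lambda$ therefore keep $\lceil\lambda\rceil\epsilon$-LDP without clipping. Likewise, one copy of $\gamma$ protects a sum of any number of users' streams.

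Among mechanisms with this property, additive ones have optimal worst-case error over $\mathbb R^l$, by the averaging argument of [6]. Take $X$ uniform on a growing cube, and let $\gamma$ be a subsequential weak limit of $\mathcal M(X)-X$. Its error is no larger than that of $\mathcal M$. It inherits the privacy guarantee because the total variation distance between $X$ and $X+u$ tends to zero.

### 3.2 Naive Solutions

Independent $\mathrm{Lap}(\sigma)$ noise satisfies $\epsilon$-LDP with error $2\sigma^2$. One can also run Algorithm 3 of [5] with Laplace fresh noise of scale $(1-r_t+2Cr_t)\sigma$, where $r_t$ is its reuse ratio. Each timestamp then costs at most $1/\sigma$, and the variance calculation of [5] gives

$$\mathbb E\gamma_t^2=2\sigma^2\,\frac{4C-4C^2}{1-(1-2C)^{2t}}.$$

The direct extension of CGM thus has long-run error of order $C\sigma^2$.

## 4 CORRELATED MECHANISMS FOR PURE LDP

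Every mechanism below cuts time into $b=\lceil l/T\rceil$ blocks of length $T$, with independent noise in different blocks. Positions in a block are numbered from 0. In privacy proofs, we complete the last block by repeating the last entry of $u\in K$. By (2),

$$b/\epsilon\le\sigma/T+C\sigma.\tag{3}$$

### 4.1 Rationale

CGM pays a little for the current level of the stream at every timestamp. Gaussian costs add in squares, so $n$ weak measurements of a level are as good as one strong measurement. Pure costs add linearly, and the single measurement then has $n$ times smaller variance. The level should therefore be paid for at sparse restarts, and only differentials in between.

**Lemma 4.1.** *For $1\le h\le1/C$, there is $\epsilon$-LDP noise of reuse depth $h$ with error $\lesssim(C^{4/3}h^{-2/3}+C^2\log_2^3h)\sigma^2$.*

*Proof.* Round $h$ down to a power of two. Let $n=\lceil(Ch)^{-2/3}\rceil$ and $T=nh$. In each block, set

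$$\gamma_t=\begin{cases}\mathrm{Lap}(3b/\epsilon),&t=0,\\ \gamma_{t-h}+\mathrm{Lap}(6C\sigma),&t>0\text{ and }h\mid t,\\ \gamma_{t-2^i}+\mathrm{Lap}(6C\sigma\log_2h),&\text{otherwise,}\end{cases}$$

where $2^i$ is the largest power of two dividing $t$.

Shifting $\gamma$ by $u\in K$ shifts the three kinds of fresh variables by absolute amounts totaling at most $b$, $2Cl$ and $2Cl\log_2h$. This holds because the intervals belonging to any one lag are disjoint. Each kind therefore costs at most $\epsilon/3$.

Each $\gamma_t$ contains one variable of the first kind, fewer than $n$ of the second, and at most $\log_2h$ of the third. The claim follows from (3) and $T^{-2}\le nC^2$. □

### 4.2 A Building Block with One Register

To treat two cases together, let $p=2$ for arbitrary fresh noise and $p=3$ for Laplace-driven noise. Let $m$ be a power of two and $N=m^p$. On positions $0,\dots,N-1$, the *step* $e_t$ is the indicator of the positions at least $t$. In particular, $e_N=0$.

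**Lemma 4.2.** *There are independent centered variables $w_t,\zeta_t$ such that $\nu_t=w_t+\sum_{s\le t}\zeta_s$ satisfies*

$$\mathbb E\nu_t^2\le5m^{p-1},\qquad L_\nu(ae_t)\le80|a|\quad\text{for all }t\text{ and all real }a.$$

*For $p=3$, each variable is Laplace or zero.*

*Proof for $p=3$.* Let $w_t\sim\mathrm{Lap}(m)$. Let $\zeta_t\sim\mathrm{Lap}(1)$ if $m\mid t$, and $\zeta_t=0$ otherwise. The variance is at most $4m^2$. Every step is the sum of fewer than $m$ unit vectors and a step at a multiple of $m$. Hence $L_\nu(ae_t)\le2|a|$.

*Proof for $p=2$.* The *rank* of $t$ is the least $j\ge0$ such that $t$ is a multiple of $m2^{-j}$. Let $w_t\sim\mathcal N(0,m)$ and $\zeta_t=g_t+\chi_t$, with independent summands defined as follows:

- $g_t\sim\mathcal N(0,1)$ at rank 0, and $g_t=0$ elsewhere.
- At rank $j$, the jump $\chi_t$ is $\mathrm{Lap}(2^j)$ with probability $16^{-j}$, and zero otherwise.

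Each run of $m$ positions contains one position of rank 0 and at most $2^{j-1}$ of rank $j\ge1$. Its variables $\zeta_t$ have total variance at most $3+\sum_{j\ge1}2^{-j}=4$. Thus $\mathbb E\nu_t^2\le5m$.

Let $\Sigma$ be the covariance of the Gaussian part of $\nu$. If that part is $Bg$ with $g$ standard Gaussian, then $u=Bv$ implies $u^\top\Sigma^{-1}u\le\|v\|^2$. The decomposition of a step used above therefore gives

$$e_t^\top\Sigma^{-1}e_t\le2,\qquad\text{and likewise}\qquad \mathbf 1_I^\top\Sigma^{-1}\mathbf 1_I\le|I|/m\tag{4}$$

for every interval $I$.

*A coarse bound from the jumps.* Fix $t$ of rank $j$. By (4), $\Sigma\succeq\frac12e_te_t^\top$. Hence $\nu$ is distributed as $(Z+\chi_t)e_t$ plus an independent vector, where $Z\sim\mathcal N(0,1/2)$.

Let $\varphi$ be the density of $Z$, and let $\varphi^*$ be that of $Z+X$ with an independent $X\sim\mathrm{Lap}(2^j)$. Then

$$\frac{\varphi^*(x)}{\varphi(x)}=\mathbb E\big[\cosh(2xX)e^{-X^2}\big]\ge e^{-1}\Pr[|X|\le1]\ge\frac1{2e\,2^j}.$$

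So the density of $Z+\chi_t$ lies between $16^{-j}\varphi^*$ and $2e\,2^j\varphi^*$. Since $\ln\varphi^*$ is $2^{-j}$-Lipschitz,

$$L_\nu(re_t)\le2^{-j}|r|+4j+2\quad\text{for all real }r.\tag{5}$$

*Removing the additive term.* Let $F$ be the log-density of $\nu$. It is smooth, and $L_\nu(u)=\sup_x|F(x+u)-F(x)|$. The function $F(x)+\frac12x^\top\Sigma^{-1}x$ is the logarithm of a mixture of exponentials of affine functions, so it is convex.

Suppose $t$ has rank $j\ge1$. Then $t'=t+m2^{-j}\le N$ has rank $j'<j$. Put $v=e_t-e_{t'}$. Convexity, (4) and (5) give

$$r\,\partial_vF(x)-2^{-j}r^2/2\ \le\ F(x+rv)-F(x)\ \le\ (2^{-j}+2^{-j'})|r|+8j.$$

Taking $r=\pm2^{j/2}$ yields $|\partial_vF|\le2^{-j}+2^{-j'}+9j2^{-j/2}$.

Repeat with $t'$ in place of $t$ until rank 0 is reached. The remaining step is either zero or carries a $\mathrm{Lap}(1)$ variable, so the derivative along it is at most 1 in absolute value. The ranks strictly decrease, and therefore

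$$|\partial_{e_t}F|\le1+1+2+9\sum_{j\ge1}j2^{-j/2}<80.\qquad\square$$

### 4.3 Stacking $k$ Registers

Define

$$m_*=C^{-2/(2pk+p-1)},\qquad E_{p,k}=C^2m_*^{p-1}\sigma^2=m_*^{-2pk}\sigma^2.\tag{6}$$

Thus $E_{2,k}=C^{8k/(4k+1)}\sigma^2$ and $E_{3,k}=C^{6k/(3k+1)}\sigma^2$.

**Algorithm 1: Noise with $k$ registers.**

1. Let $m$ be the power of two in $[m_*,2m_*)$. Set $N=m^p$ and $T=N^k$.
2. At the start of each block, draw $\xi\sim\mathrm{Lap}(2b/\epsilon)$.
3. Write position $t$ in base $N$ with digits $t_1,\dots,t_k$, least significant first. For each layer $j$ and each value of $t_{>j}=(t_{j+1},\dots,t_k)$, use an independent copy $\nu^{(j,t_{>j})}$ of the noise in Lemma 4.2.
4. Add the noise $\gamma_t=\xi+320\,kC\sigma\sum_{j=1}^k\nu^{(j,t_{>j})}_{t_j}$.

**Lemma 4.3.** *Algorithm 1 uses $k$ registers, satisfies $\epsilon$-LDP, and has error $\lesssim k^3E_{p,k}$.*

*Proof.* Register $j$ holds the running sum of the $\zeta$'s in the current layer-$j$ copy, plus the current $w$ of layer $j+1$, both scaled as in Line 4. For $j=k$, it holds $\xi$ in place of that $w$. The second summand changes exactly when the layer-$j$ copy is replaced, and the register is overwritten at that moment. The $w$'s of layer 1 are used once and need no storage.

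Within a block, the step at position $\tau$ is

$$\mathbf 1[t\ge\tau]=\mathbf 1[t_{>1}=\tau_{>1},\,t_1\ge\tau_1]+\sum_{j=2}^k\mathbf 1[t_{>j}=\tau_{>j},\,t_j>\tau_j].$$

This is one step in each of $k$ copies, so $a$ times it costs at most $|a|/(4C\sigma)$. A vector $u\in K$ is a sum of $b$ block constants of size at most 1 and within-block steps of total size at most $2Cl$. Each of these two parts costs at most $\epsilon/2$.

The variance is $\lesssim(b/\epsilon)^2+k^3C^2\sigma^2m^{p-1}$. Now apply (3) and (6). □

### 4.4 Logarithmically Many Registers

**Lemma 4.4.** *Let $q=\lceil\log_2(1/C)\rceil$. There is Laplace-driven $\epsilon$-LDP noise with $q+2$ registers and error $\lesssim C^2q^2\sigma^2$.*

*Proof.* Take $T=2^q$. For each dyadic interval $I\subseteq[0,T]$ of length $|I|\ge2$, let $\tau_I$ be the tent of height 1 supported on $I$. Within a block, put $u_T=u_{T-1}$ and expand

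$$u_t=u_0+(u_T-u_0)\frac tT+\sum_I\theta_I\tau_I(t).$$

The increment sequences of the tents and of $t/T$ are orthogonal. Hence $\sum_I4\theta_I^2/|I|\le4C^2T$ for $u\in K$. Since $\sum_I|I|=qT$, the Cauchy–Schwarz inequality gives $\sum_I|\theta_I|\le CT\sqrt q\le2\sqrt q$.

Define $\gamma$ by the same expansion with independent coefficients. Draw the first two from $\mathrm{Lap}(6b/\epsilon)$ and the others from $\mathrm{Lap}(4b\sqrt q/\epsilon)$. Each block costs at most $\epsilon/b$. At any time, at most $q$ tents are active, and $b/\epsilon\le2C\sigma$. This proves the bounds on memory and error. □

## 5 THEORETICAL ANALYSIS

### 5.1 Main Results

All three theorems concern $\epsilon$-LDP additive mechanisms for scalar streams under (2).

**Theorem 5.1.** *The optimal error over all additive noise is $\Theta(C^2\ln^2(1/C)\,\sigma^2)$.*

**Theorem 5.2.** *For $1\le h\le1/C$, noise of reuse depth $h$ has error $\gtrsim C^{4/3}h^{-2/3}\sigma^2$. This order is attained for $h\le C^{-0.9}$.*

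**Theorem 5.3.** *For every $k\ge1$, the optimal error $\mathrm{OPT}_k$ of noise with $k$ registers satisfies*

$$k^{-10}\,C^{8k/(4k+1)}\sigma^2\ \lesssim\ \mathrm{OPT}_k\ \lesssim\ k^3\,C^{8k/(4k+1)}\sigma^2.$$

*For Laplace-driven noise, the same bounds hold with exponent $6k/(3k+1)$.*

In particular, coming within a factor $\mathrm{polylog}(1/C)$ of the additive optimum requires $\Omega(\log(1/C)/\log\log(1/C))$ registers. By Lemma 4.4, $O(\log(1/C))$ registers reach a constant factor.

The upper bounds are Lemmas 4.4, 4.1 and 4.3, respectively. It remains to prove the lower bounds. Below, $A$ denotes a sufficiently large absolute constant.

### 5.2 Proof of Theorem 5.1

We construct an injective map that moves every noise vector by an element of $K$. Privacy limits how much such a map can expand volume, while a small error forces a large expansion.

Adding an arbitrarily small independent Gaussian preserves privacy, so we may assume that $\gamma$ has a positive continuous density. Let $U$ be the cyclic shift on $\mathbb R^l$, let $r=1-4C$, and let $B=(I-rU)^{-1}=\sum_{j\ge0}r^jU^j$.

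If $\|a\|_\infty\le C$, then $u=Ba$ satisfies $|u_t|\le1/4$ and $|u_t-u_{t-1}|=|a_t-4Cu_{t-1}|\le2C$. Thus $u\in K$, and the density $f$ of $Z=B^{-1}\gamma$ obeys

$$f(z+a)\ge e^{-\epsilon}f(z)\quad\text{whenever }\|a\|_\infty\le C.\tag{7}$$

Let $M=(B^\top B)^{1/2}$, so that $\|MZ\|=\|\gamma\|$. This matrix is circulant and positive definite, with eigenvalues $|1-re^{2\pi\mathrm ij/l}|^{-1}\le1/(4C)$. Each diagonal entry equals the mean $\Lambda$ of the eigenvalues. Their product is $1/(1-r^l)$, so $\Lambda\ge1$. Also, $|1-re^{\mathrm i\theta}|\le4C+\theta$ for $\theta\ge0$, which gives

$$\Lambda\ge\int_0^1\frac{dx}{4C+2\pi x}\ge\frac{\ln(1/C)}{2\pi}.$$

Set $\tau=\sqrt{2\,\mathrm{Err}(\gamma)}$, let $\phi$ clip each coordinate to $[-1,1]$, and define

$$\Psi(z)=z+C\phi(Mz/\tau).$$

This map is piecewise affine. It is injective, because the monotonicity of $\phi$ gives $\langle M(z-z'),\Psi(z)-\Psi(z')\rangle>0$ for $z\ne z'$.

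Let $S(z)=\{t:|(Mz)_t|<\tau\}$. Almost everywhere, $\det D\Psi=\det(I+\frac C\tau M_{SS})$. The eigenvalues of $\frac C\tau M_{SS}$ lie in $[0,1/(4\tau)]$ and sum to $C\Lambda|S|/\tau$. Using $\ln(1+x)\ge x/(1+x)$,

$$\ln\det D\Psi(z)\ge\frac{C\Lambda\,|S(z)|}{\tau+1/4}.$$

By change of variables and (7),

$$1\ge\int f(\Psi(z))\det D\Psi(z)\,dz\ge e^{-\epsilon}\,\mathbb E\det D\Psi(Z).$$

Markov's inequality gives $\mathbb E|S(Z)|\ge l-\mathbb E\|\gamma\|^2/\tau^2=l/2$. Jensen's inequality now yields $\tau+1/4\ge C\sigma\Lambda/2$. Since $C\sigma\Lambda\ge1$, we obtain $\tau\ge C\sigma\Lambda/4$, and so

$$\mathrm{Err}(\gamma)\ge\frac{C^2\ln^2(1/C)\,\sigma^2}{128\pi^2}.\qquad\square$$

### 5.3 Proof of Theorem 5.2

Let $n=\lfloor(Ch)^{-2/3}\rfloor$. We must show $\mathrm{Err}(\gamma)\gtrsim nC^2\sigma^2$. For $n<A$, this follows from Theorem 5.1, so assume $n\ge A$.

Privacy forces each $\eta_t$ to have a positive standard deviation. Put

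$$R_t(u)=\frac{u_t-\sum_j\alpha_{tj}u_{t-j}}{\mathrm{sd}(\eta_t)}.$$

The variables $R_t(\gamma)$ are independent with variance 1. By Lemma 2.1,

$$\sum_t\min\{1,|R_t(u)|\}\le10\epsilon\quad\text{for }u\in K.\tag{8}$$

Inverting the triangular map $R$ and applying the Cauchy–Schwarz inequality gives

$$v(t)^2\le\mathbb E\gamma_t^2\cdot\sum_sR_s(v)^2\quad\text{for every }v\in\mathbb R^l.\tag{9}$$

We use (8) to find wide bumps $v$ for which the sum in (9) is small.

**Typical windows.** The functions $\phi_j(t)=\max\{0,1-|t/h-j|\}$ sum to 1. Call $((j-1)h,jh]$ *group $j$*. For $t$ in this group, $R_t(\phi_i)=0$ unless $i\in\{j-2,j-1,j\}$. Define

$$a_j=\sum_{t\in\text{group }j}|R_t(\mathbf 1)|,\qquad b_j=\sum_{t\in\text{group }j}\sum_i|R_t(\phi_i)|.$$

Form disjoint windows of $3n$ groups. Their length is $w=3nh\le3/(C\sqrt n)$, so there are at least $l/(2w)$ of them.

Apply (8) to $\mathbf 1$ and to the three vectors $Ch\sum_{j\equiv i\ (\mathrm{mod}\ 3)}\phi_j$, all of which lie in $K$. Add the four inequalities. At least half of the windows contribute at most $160w/\sigma$ each. This quantity is less than 1, so no minimum in such a window is attained at 1. Summing over its groups,

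$$\sum_ja_j\lesssim\frac w\sigma,\qquad\sum_jb_j\lesssim\frac n{C\sigma}.\tag{10}$$

**The bump.** Number the groups of such a window $1,\dots,3n$. Call an index $i<3n$ *light* if $b_i+b_{i+1}\le\frac8n\sum_jb_j$. At most $n/4$ indices are not light.

Let $v=\sum_jv_j\phi_j$. The coefficients rise from 0 to 1 by equal increments $v_i-v_{i-1}$ at the light indices in $[1,n]$. They fall back to 0 in the same way at the light indices in $[2n,3n-1]$. Each increment has size at most $2/n$, and $R_t(v)=0$ outside the window.

For $t$ in group $j$,

$$R_t(v)=v_{j-1}R_t(\mathbf 1)+(v_j-v_{j-1})R_t(\phi_j)-(v_{j-1}-v_{j-2})R_t(\phi_{j-2}).$$

If either increment is nonzero, then $b_j\lesssim1/(C\sigma)$. The sum of $|R_t(v)|$ over group $j$ is therefore at most $a_j+O(1/(nC\sigma))$. By (10),

$$\sum_tR_t(v)^2\lesssim\frac{w^2}{\sigma^2}+\frac1{nC^2\sigma^2}\lesssim\frac1{nC^2\sigma^2}.$$

The bump equals 1 at no fewer than $w/6$ timestamps. By (9), $\mathbb E\gamma_t^2\gtrsim nC^2\sigma^2$ at each of them. Over all such windows, these make up a constant fraction of the stream. □

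### 5.4 Proof of Theorem 5.3

We look for a time scale at which each direction of the state is either forgotten quickly or almost unchanged. Averaging suppresses the first kind, and $k$ linear constraints cancel the second. This gives many independent statistics that together reveal too much.

**Measuring memory.** We regard random variables as vectors in $L^2$, with norm $\|\cdot\|$. Let $P_t$ be the orthogonal projection onto the span of all fresh coordinates up to time $t$. Let $S_t$ be the span of the coordinates of $s_t$, so $\dim S_t\le k$. For $r<t$, linearity and independence give $P_rS_t\subseteq S_r$ and $P_r\gamma_t\in S_r$.

For $I=(r,t]$, let $\Phi_I:S_t\to S_r$ be the restriction of $P_r$. Write its singular values as $1\ge\lambda_1(I)\ge\lambda_2(I)\ge\cdots$, padded with zeros, and define

$$\mu_i(I)=-\ln\big(\lambda_1(I)\cdots\lambda_i(I)\big)\in[0,\infty].$$

Note that $\mu_{k+1}(I)=\infty$. The maps of adjacent intervals compose. Horn's inequality [14] states that the product of the $i$ largest singular values is submultiplicative. Consequently,

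$$\sum_a\mu_i(I_a)\le\mu_i(I)\quad\text{for disjoint intervals }I_a\subseteq I.\tag{11}$$

A *test* on $J=(r,r']$ is a variable $Y=\sum_{t\in J}y_t\gamma_t$ with $P_rY=0$. It is a linear function of the fresh noise drawn in $J$. Tests on disjoint intervals are therefore independent, and Lemma 2.1(a) gives

$$\sum_{\text{tests }Y}L_Y(\langle y,u\rangle)\le2\epsilon\quad\text{for }u\in K.\tag{12}$$

**Lemma 5.4.** *Let $M=(k+1)g$ for an integer $g\ge1$. Suppose that $\|\gamma_t\|^2\le V$ on $J=(r,r']$ and $\mu_i(J)\le M^{1-p}$. Suppose also that $J$ contains $M$ disjoint intervals with $\mu_{i+1}>1$, ending at times $t_1<\dots<t_M$.*

*Then there is a test $Y=\sum_ay_a\gamma_{t_a}$ on $J$, with all $|y_a|\le1$ and with $y_a=1$ for $g$ consecutive indices, such that:*

- *if $p=2$, then $\|Y\|\le20\sqrt{MV}$;*
- *if $p=3$ and the noise is Laplace-driven, then $Y$ is a sum of independent Laplace variables of scale at most $14\sqrt V$.*

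*Proof.* Split the indices into $k+1$ runs $G$ of length $g$. The $k+1$ vectors $P_r\sum_{a\in G}\gamma_{t_a}$ lie in $S_r$, so they are linearly dependent. Scale a dependence so that a coefficient of largest absolute value equals 1. This defines $Y$.

Put $\mu=M^{1-p}$, and let $t_a=r$ for $a\le0$. We claim that, for $j\ge0$,

$$\|(P_{t_{a-j}}-P_r)\gamma_{t_a}\|\le\sqrt V\big(\sqrt{2\mu}+e^{2-j}\big).\tag{13}$$

This is immediate if $j\le1$ or $j\ge a$. Otherwise, let

$$z=P_{t_{a-1}}\gamma_{t_a}\in S_{t_{a-1}},\qquad I=(t_{a-j},t_{a-1}],\qquad I'=(r,t_{a-1}].$$

By (11), $\mu_{i+1}(I)\ge j-1$ and $\mu_i(I)\le1$. Thus $\lambda_{i+1}(I)\le e^{2-j}$.

The operators $Q=\Phi_I^*\Phi_I$ and $Q'=\Phi_{I'}^*\Phi_{I'}$ satisfy $Q\succeq Q'$. The square of the left side of (13) equals $\langle z,(Q-Q')z\rangle$. Compress both operators to the space $W$ spanned by $z$ and the top $i$ eigenvectors of $Q'$. Since $\dim W\le i+1$,

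$$\langle z,(Q-Q')z\rangle\le V\operatorname{tr}_W(Q-Q')\le V\Big(i+\lambda_{i+1}(I)^2-\sum_{c\le i}\lambda_c(I')^2\Big)\le V\big(\lambda_{i+1}(I)^2+2\mu\big).$$

The last step uses $1-\lambda^2\le-2\ln\lambda$ and $\mu_i(I')\le\mu$. This proves (13). We will also use $\sum_{j\ge0}e^{2-j}<12$.

For $p=2$, let $d=\lceil\sqrt M\rceil$ and write

$$Y=\sum_{j=0}^{d-1}\sum_ay_a(P_{t_{a-j}}-P_{t_{a-j-1}})\gamma_{t_a}+\sum_ay_a(P_{t_{a-d}}-P_r)\gamma_{t_a}.$$

For fixed $j$, the terms of the inner sum are orthogonal, and each is bounded by (13). Therefore

$$\|Y\|\le\sqrt{MV}\big(d\sqrt{2/M}+12\big)+M\sqrt V\big(\sqrt{2/M}+e^{2-\sqrt M}\big)\le20\sqrt{MV}.$$

For $p=3$, each Laplace summand of $Y$ is an orthogonal component of $(P_{t_c}-P_{t_{c-1}})Y$ for some $c$. Only indices $a\ge c$ contribute to this projection. By (13), its norm is at most $\sqrt V(M\sqrt{2\mu}+12)\le14\sqrt V$. □

**Setup.** We now prove $\mathrm{Err}(\gamma)\gtrsim k^{-10}E_{p,k}$. Let $m=\lfloor m_*\rfloor$ and $n=m^{pk}$. If $m<Ak^2$, then $E_{p,k}\lesssim k^4C^2\sigma^2$, and Theorem 5.1 suffices. So assume $m\ge Ak^2$. By (2) and (6),

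$$n\le\frac1{C\sqrt m}\le\frac{\min\{l,\sigma\}}{\sqrt m}.\tag{14}$$

Let $V=2\,\mathrm{Err}(\gamma)$. Keep only the timestamps with $\|\gamma_t\|^2\le V$, and renumber them consecutively. At least $l/2$ remain. After merging the fresh noise of the deleted timestamps, the noise still has $k$ registers. A valid shift on the kept timestamps extends to an element of $K$ by repeating values, so (12) still applies.

Divide the kept timestamps into at least $l/(8n)$ blocks of length $n+1$. Within one block, number them $1,\dots,n+1$, and let

$$\mathcal R=\{(\langle\gamma_t,z\rangle)_{t=1}^{n+1}:z\in S_0\}.$$

Call the block *persistent* if some $\rho\in\mathcal R$ has all its entries in $[1/2,3/2]$.

**Case 1: at least half of the blocks are not persistent.** In such a block, the $\ell_\infty$ distance from $\mathbf 1$ to $\mathcal R$ exceeds $1/2$. By duality, there is $y\perp\mathcal R$ with $\|y\|_1=1$ and $\langle y,\mathbf 1\rangle>1/2$.

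For $Y=\sum_ty_t\gamma_t$, the vector $P_0Y$ lies in $S_0$ and is orthogonal to $S_0$. So $Y$ is a test, and $\|Y\|\le\sqrt V$. Applying (12) with $u=\mathbf 1$ and then Lemma 2.1(b),

$$\min\Big\{1,\frac1{2\sqrt V}\Big\}\le\frac{160n}\sigma.$$

The right side is less than 1 by (14). Hence $V\gtrsim\sigma^2/n^2\ge E_{p,k}$.

**Case 2: at least half of the blocks are persistent.** Fix one, with $\rho_t=\langle\gamma_t,z\rangle\in[1/2,3/2]$ and $z\in S_0$.

*Step 1: creating a long-lived direction.* Let $\xi$ be an independent Laplace variable of variance $V$, regarded as drawn at time 0. Replace each variable $X$ in the span of the fresh noise by $X+\langle X,z\rangle\xi$. This linear substitution fixes the fresh noise of the block. The modified noise thus follows the same recursion from a different initial state.

Its outputs $\gamma_t'=\gamma_t+\rho_t\xi$ satisfy

$$\|\gamma_t'\|^2\le(1+\rho_t^2)V\le4V,\qquad\|P_0\gamma_t'\|^2\ge\rho_t^2V.$$

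From now on, $\lambda_i$ and $\mu_i$ refer to the modified noise. Applying $\Phi_{(0,n]}$ to $P_n\gamma_{n+1}'$ shows that $\lambda_1((0,n])^2\ge1/5$, so $\mu_1((0,n])\le1$. Any test for $\gamma'$ inside the block is orthogonal to $\xi$. It therefore equals the test for $\gamma$ with the same coefficients.

*Step 2: choosing a scale.* For $i=0,\dots,k$, divide $(0,n]$ into *level-$i$ cells* of length $m^{p(k-i)}$. Call a level-$i$ cell *fast* if its $\mu_{i+1}$ exceeds 1. The level-0 cell is not fast, and every level-$k$ cell is fast. Every time therefore lies in a fast cell whose parent is not fast.

Call such cells *marked*. For some $i\in\{1,\dots,k\}$, at least a $1/k$ fraction of the level-$i$ cells are marked. Fix this $i$, and let $\theta$ be the cell length.

Divide each level-$(i-1)$ cell into $m^{p-1}$ windows of $m$ level-$i$ cells. The window length is $w=m\theta\le n/m$. At least a $1/(2k)$ fraction of the windows contain $m/(2k)$ or more marked cells. Inside a parent that is not fast, (11) shows that at most a $1/(4k)$ fraction of the windows have $\mu_i>4k/m^{p-1}$. Thus at least $n/(4kw)$ windows have both

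$$\text{at least }m/(2k)\text{ fast cells}\qquad\text{and}\qquad\mu_i\le4k/m^{p-1}.$$

Let $g=\lfloor m/(4k(k+1))\rfloor$. Then $g\ge3$, $g\gtrsim m/k^2$, and $M=(k+1)g\le m/(4k)$. In particular, $4k/m^{p-1}\le M^{1-p}$. Lemma 5.4 applies to each of these windows with $4V$ in place of $V$.

*Step 3: choosing the shift.* In each such window, let $t^-$ and $t^+$ be the first and last of the $g$ consecutive test times with coefficient 1. Place there the tent

$$u_t=2C\max\{0,\min\{t-t^-,\,t^+-t\}\}.$$

Its height is at most $Cw\le1$. The tents of all chosen windows in all persistent blocks have disjoint supports, so their sum $u$ is a valid shift. Test times are at least $\theta$ apart, and hence

$$\langle y,u\rangle\ge2C\theta\lfloor(g-1)^2/4\rfloor\gtrsim Cwm/k^4.$$

Apply Lemma 2.1(b) if $p=2$, and Lemma 2.1(c) if $p=3$. Each test has cost $\gtrsim\min\{1,wD\}$, where

$$D=\frac{Cm^{(p-1)/2}}{k^4\sqrt V}.$$

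Since $w\le\sigma/m$, the tests of one persistent block have total cost $\gtrsim(n/k)\min\{m/\sigma,D\}$. Summing over at least $l/(16n)$ blocks in (12) gives

$$\min\{m/\sigma,D\}\lesssim k/\sigma.$$

Because $m\ge Ak^2$, the minimum must be $D$. Therefore $V\gtrsim k^{-10}C^2\sigma^2m^{p-1}\gtrsim k^{-10}E_{p,k}$. □

## 6 APPLICATION TO CONTINUAL COUNTING

In continual counting [8, 11], a curator releases the prefix sums of $l$ bits and must hide any one bit. Additive noise $\gamma$ is $\epsilon$-differentially private exactly when $L_\gamma(e_t)\le\epsilon$ for every step $e_t\in\mathbb R^l$.

**Corollary 6.1.** *Fix $k\ge1$, let $\epsilon<1/10$, and let $l$ be sufficiently large in terms of $k$. The optimal mean squared error of continual counting with $k$-register additive noise is $\Theta_k(l^{2/(4k+1)}/\epsilon^2)$. For Laplace-driven noise, it is $\Theta_k(l^{2/(3k+1)}/\epsilon^2)$.*

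*Proof.* Take $C=1/l$, so that the claimed rates equal $E_{p,k}$. In Algorithm 1, a step consists of one within-block step and at most $b$ block constants. Its cost is at most $\epsilon/4+\epsilon/2$, which proves the upper bound.

For the lower bound, follow Section 5.4, where $m\ge Ak^2$ because $l$ is large. Case 1 uses only the shift $\mathbf 1$, which is a step. In Case 2, take one test and shift by the indicator of $[t^-,t^+]$. This is a difference of two steps, so $L_Y(g)\le2\epsilon<1/5$. Lemmas 2.1 and 5.4 give $V=\Omega_k(m^{p-1}/\epsilon^2)$. □

## 7 RELATED WORK

The closest work is that of Bao et al. [5], from which we take the data domain, the error measure and the idea of noise reuse. Their optimality argument concerns Gaussian noise with sensitivity bounded one timestamp at a time. Our results concern pure privacy with a budget for the whole stream, and do not contradict it.

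Hardt and Talwar [12] and Bhaskara et al. [6] approximate the optimal pure-DP error for general sensitivity sets within polylogarithmic factors. This does not determine the power of the logarithm in Theorem 5.1, and it does not address memory. Our Jacobian argument is in the spirit of transport proofs of volume inequalities [15].

Lemma 4.1 and the stacking in Algorithm 1 adapt the block and tree counters of Chan et al. [8] and Dwork et al. [11]. Lemma 4.4 applies Haar wavelet noise [17] to the increments, and bounds an $\ell_1$ sensitivity through an $\ell_2$ norm as Rastogi and Nath [16] do. For offline query release, Zou [18] obtains pure privacy from a sparse Laplace perturbation and a curvature bound. Lemma 4.2 rests on a similar principle, with jump probabilities graded by scale to avoid a logarithmic loss.

Without a memory limit, pure-DP continual counting has optimal mean squared error $\Theta(\log^3l)$ for fixed $\epsilon$. Bhowmik and Hasan [7] prove this for Laplace matrix mechanisms, and Harrison and Leeman [13] for all mechanisms. See also [4] for maximum error and [3] for improved mechanisms with logarithmic memory. These lower bounds rely on abrupt steps, which the differential bound excludes, and Theorem 5.1 has one logarithm fewer.

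Our register model follows the linear streaming models of Dvijotham et al. [10] and Andersson and Pagh [1], who construct space-efficient Gaussian mechanisms. Andersson and Yehudayoff [2] study the space needed to compute a given convolution exactly. Theorem 5.3 instead bounds the error of every private linear generator with a given amount of space, whatever its noise distributions.

## 8 CONCLUSION

For scalar streams in the range (2), carrying CGM's noise reuse over to pure LDP can improve its factor $C$ to order $C^2\ln^2(1/C)$, and no data-independent additive noise goes further. Reusing only the previous noise value stops at $C^{4/3}$. With $k$ linear registers, the optimal exponent is $8k/(4k+1)$, and Laplace fresh noise reaches only $6k/(3k+1)$.

We have not determined the leading constants or the exact polynomial dependence on $k$. Budgets above $lC$, vector-valued streams and memory bounds for nonlinear generators are also outside our results.
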